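# Learning Optimal Auctions from Noisy Revenue Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elkind [8] showed that a seller who knows the finite supports of the bidders' value distributions can find an optimal auction by comparing the expected revenues of order-based auctions. We ask how much revenue is lost while learning, when the values are independent with arbitrary unknown distributions on $[0,1]$ and each auction returns only a bounded unbiased report of its expected revenue. For a single item and any fixed number $n\ge2$ of bidders, we show that the minimax regret over $T$ rounds is $T^{7/10}$, up to logarithmic factors. If only order-based auctions may be run, it is $T^{5/7}$, again up to logarithmic factors. Thus an optimal learner must experiment outside this class, although the class contains the optimal auction. Both rates are attained in polynomial time, and the lower bounds use one-bit reports. The $T^{7/10}$ upper bound on regret extends to all downward-closed single-parameter environments.

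## 1 Introduction

Myerson's optimal auction [15] is built from the bidders' value distributions. A seller who does not know these distributions can estimate them from past bids, but only if she is allowed to see the bids. Elkind [8] considered a seller whose auctions are run by a third party and who learns nothing except how much each auction earns in expectation. Elkind introduced *order-based auctions*, which rank all possible bids of all bidders on a single line. She showed that this class contains an optimal auction, and that polynomially many revenue comparisons find one when the supports are finite and known. She left open unknown supports, continuous distributions and multiple units.

In this paper we allow arbitrary distributions on $[0,1]$, and we charge the seller for her experiments. In each of $T$ rounds she chooses a truthful auction, which is run on fresh bidders. She receives a bounded random report whose mean is the expected revenue of that auction. The report may be the realized revenue, or merely a coin toss whose bias is the revenue. Her *regret* is her total expected shortfall from the optimal auction.

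Coin reports are the natural statistical form of the oracle in [8], since their distribution depends on the expected revenue alone. Exact payments can reveal much more: a truthful auction can write the losing bids into the low-order digits of the winner's price.

With one bidder, the regret is of order $T^{2/3}$ [13]. With several bidders, one can estimate each distribution by posting prices and then commit to an auction, which gives $T^{3/4}$. Our main result is that neither exponent is correct. For a single item and any fixed $n\ge2$, the optimal worst-case regret is, up to logarithmic factors,

- $T^{7/10}$ if the seller may run any truthful auction;
- $T^{5/7}$ if she may run only order-based auctions.

The upper bounds (Theorems 1 and 2) hold for every report rule and depend polynomially on $n$. The first also holds in every downward-closed environment, which includes multi-unit auctions with unit-demand bidders. The lower bounds (Theorem 3) hold for coin reports.

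To see where the exponents come from, consider a strong bidder and a weak bidder whose values have size $\rho$. An $\epsilon$-optimal auction may need about $B=\sqrt{\rho/\epsilon}$ different prices for the strong bidder, depending on the weak bidder's bid. Finding them by local experiments costs about $B/\epsilon^2$. Alternatively, the seller can use the weak bidder as a measuring device, making him an offer only if the strong bidder's bid lies in a chosen set. Learning in this way costs about $1/(\rho\epsilon^2)$.

The smaller of the two costs is largest at $\rho=\epsilon^{1/3}$, and balancing it against $\epsilon T$ gives $T^{7/10}$. The second kind of experiment is *bossy* [19]: a loser's bid decides whether someone else wins. Order-based auctions cannot do this, so for them the worst $\rho$ is a constant, which gives $T^{5/7}$.

**Related work** When bids are observed, the sample complexity of optimal auctions is well understood [5, 11, 14]. Under limited feedback, tight bounds are known for more restricted selling formats. These include a posted price [13, 17], a common reserve for identically distributed bidders [3], and sequential posted prices with exact payments observed, where Singla and Wang [20] obtain $T^{2/3}$. Niazadeh et al. [16] and Quinn and Aggarwal [18] compete with a constant fraction of the revenue of the best personalized reserves. The latter paper uses the same kind of reports as we do. Dai, Lin and Slivkins [7] show that a single buyer's choice from a small menu can be much more informative than his response to a price. We are not aware of an earlier tight regret bound against Myerson's auction for several bidders under revenue feedback.

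We use several known tools. Hiding a bump in a revenue curve is due to Kleinberg and Leighton [13], and lower bounds from many bandit problems observed through one sum appear in [4]. Our ladders are close to the level auctions of [14]. Our estimators use dyadic range queries [6], simultaneous random perturbations [21] and successive elimination [9].

## 2 Preliminaries and notation

There are $n\ge2$ bidders with independent values $v_i\in[0,1]$. The sets of bidders that can be served together form a known downward-closed family $\mathcal F$ containing all singletons. For a *single item*, $\mathcal F$ consists of the sets of size at most one.

An *auction* is a possibly randomized mechanism on bids in $[0,1]^n$ that is truthful in dominant strategies and individually rational, and has nonnegative payments. By [15], its allocation probability $Q_i$ is nondecreasing in $v_i$, and its expected payments are
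$$M_i(\mathbf v)=v_iQ_i(\mathbf v)-\int_0^{v_i}Q_i(\mathbf v_{-i},z)\,dz .$$
A single-item auction is *order-based* if it is given by a total order on the pairs (bidder, bid) and a cutoff $\perp$, increasing in each bidder's bid. The highest submitted pair wins if it is above $\perp$.

Let $R(A)$ be the expected revenue of $A$, let $\mathrm{OPT}$ be the optimal expected revenue, and call $\ell(A)=\mathrm{OPT}-R(A)$ the *loss* of $A$. In each round the seller, who knows $T$, chooses an auction $A$ and receives a report $Y\in[0,n]$. Conditioned on the past and on her choice, $Y$ has mean $R(A)$. For a single item, *coin reports* are reports with $Y\in\{0,1\}$. The *regret* is the expected sum of the losses.

The notation $\tilde O$ hides factors polynomial in $n$ and $\log T$. Each algorithm has an accuracy parameter $\epsilon$, which is a fixed negative power of $T$. We write $x\preceq y$ for $x\le y+\tilde O(\epsilon)$, and $x\approx y$ for $|x-y|=\tilde O(\epsilon)$.

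A report with mean at most $r$ has second moment at most $nr$. By Freedman's inequality [10], for $\delta\le1$, $\tilde O(1/(r\delta^2))$ rounds therefore estimate its mean to within $\delta r$. The same holds for the report multiplied by a sign. We choose the hidden factors so that all estimates are correct with probability at least $1-1/T$, and we argue on this event. Its complement adds at most $n$ to the regret. Since losses are nonnegative, the analysis may let an algorithm run past round $T$.

**Revenue curves** A *curve* is a function $g:[0,1]\to[0,\infty)$ with $g(q)\le Cq$ for some $C$. Let $\bar g$ be its least nondecreasing concave majorant. For $\lambda\ge0$ and $U$ uniform on $[0,1]$, set
$$g^*(\lambda)=\sup_q\,(g(q)-\lambda q)=\mathbf E\,(\bar g'(U)-\lambda)^+ .$$
For curves $g=(g_1,\dots,g_n)$ and independent uniform $U_i$, put $c_i=\bar g_i'(U_i)$ and
$$V(g)=\mathbf E\max_{F\in\mathcal F}\sum_{i\in F}c_i .$$
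Myerson's theorem, in its revenue-curve form [2, 12, 15], says that $\mathrm{OPT}$ equals $V$ evaluated at the bidders' true revenue curves. The conjugates of these curves are
$$\pi_i(\lambda)=\sup_t\,(t-\lambda)^+\Pr[v_i\ge t].$$
In particular, $\mathrm{OPT}\le\sum_i\pi_i(0)$.

Fix a bidder $i$. Take the largest sum of the $c_j$ over feasible sets without $i$, and subtract the largest such sum over sets to which $i$ can be added. The difference $\Lambda\ge0$ is the *cost* of serving $i$. Let $V_{-i}$ be the expectation of the first sum. The maximum in the definition of $V$ is the first sum plus $(c_i-\Lambda)^+$, so
$$V(g)=V_{-i}+\mathbf E\,g_i^*(\Lambda).\tag{1}$$

**Lemma 1.** *If $g_i^*\le h_i^*+\delta$ for all $i$, then $V(g)\le V(h)+n\delta$. Moreover, $V$ is convex.*

*Proof.* The first claim follows from (1) by replacing one curve at a time. An average of curves lies below the average of their majorants. The latter is nondecreasing and concave, and its slope is the average of the slopes. The second claim now follows from the first and the convexity of the maximum. □

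## 3 Auction design for estimated distributions

Let $K\in[1/\epsilon,2/\epsilon)$ be a power of two. Our algorithms round bids down to $\{0,1/K,\dots,1-1/K\}$ and use the prices $1/K,2/K,\dots,1$. Let $s_i(t)$ be the probability that the rounded value of bidder $i$ is at least $t$. Thus $s_i(1)=0$, and the price $1$ means that no offer is made.

Both algorithms begin by estimating, to within $\epsilon$, the revenue from posting each of the prices $1/2,1/4,\dots,1/K$ to each bidder. This takes $\tilde O(\epsilon^{-2})$ rounds. Let $p_i$ be the best-looking price for bidder $i$, with estimate $\hat r_i$ and true revenue $r_i$. Then $\pi_i(0)\le2\hat r_i+3\epsilon$. Renumber the bidders so that $\hat r_1\ge\hat r_2\ge\dots\ge\hat r_n$.

If $\hat r_1\le2\epsilon$, every auction has loss $O(n\epsilon)$, and there is nothing to prove. We may therefore assume that $\hat r_1/2\le r_1\le3\hat r_1/2$ and $\mathrm{OPT}\le7nr_1$.

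Let $P_1$ be the set of prices that are at least $\hat r_1/2$, and for $i\ge2$ let $P_i$ be the set of all prices. Then
$$\pi_i(\lambda)\le\max_{t\in P_i}\,(t-\lambda)s_i(t)+\epsilon .\tag{2}$$
Indeed, rounding loses at most $\epsilon$. A price excluded from $P_1$ yields at most $(r_1-\lambda)^+$, and one of the prices $p_1,1\in P_1$ yields at least this much.

**Lemma 2.** *For any $t\in P_i$, we can estimate $s_i(t)$ to within $\epsilon$ with regret $\tilde O(\epsilon^{-2})$, using order-based auctions.*

*Proof.* For $i=1$ we post the price $t\ge r_1/3$ and estimate its revenue to within $\epsilon r_1/4$.

For $i\ge2$ we use two auctions. The first offers $t$ to bidder $i$. The second does the same and, if he declines, offers $p_1$ to bidder 1. Their revenues differ by $(1-s_i(t))r_1$. It suffices to estimate these two revenues and $r_1$ to within $\epsilon r_1/4$.

All means are at most $7nr_1$, so $\tilde O(1/(r_1\epsilon^2))$ rounds suffice. Each round has loss at most $7nr_1$. □

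We call this *measuring* the price $t$. With bossy auctions we can measure all prices at once.

**Lemma 3.** *Let $j\ne i$ and $\hat r_j\ge2\epsilon$. In $\tilde O(1/(r_j\epsilon^2))$ rounds we can estimate all the numbers $s_i(t)$ to within $\epsilon$.*

*Proof.* Let $d=\log_2K$, and treat each $k=1,\dots,d$ in turn. In every round, draw independent uniform signs $\sigma_I$ for the dyadic intervals $I\subseteq[0,1)$ of length $2^{-k}$. Offer $p_j$ to bidder $j$ if and only if the interval containing the rounded bid of $i$ has sign $+1$. Nobody else is served, so this auction is truthful.

Let $q_I$ be the probability of $I$. Then $\mathbf EY=r_j/2$ and $\mathbf E\,\sigma_IY=q_Ir_j/2$. Taking ratios of empirical means, we estimate every $q_I$ to within $\epsilon/d$ in the stated number of rounds. Each $s_i(t)$ is a sum of at most $d$ of the $q_I$. □

**Definition 1.** *A* sketch *of bidder $i$ is a set $S\subseteq P_i$ containing $1$, together with a nonincreasing function $\hat s:S\to[0,1]$ such that $\hat s(1)=0$ and $|\hat s-s_i|\le\epsilon$ on $S$.*

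Estimates with error at most $\epsilon$ give a sketch after clipping to $[0,1]$ and taking running maxima from the right. A sketch defines a *model distribution* on $S\cup\{0\}$ with tail probabilities $\hat s$. Its *curve* $g_i$ is the least nondecreasing concave function above the points $(\hat s(t),t\hat s(t))$. This curve is piecewise linear, with slopes in $[0,1]$.

The pieces of positive slope end at points whose prices are $t^1>t^2>\cdots$. A rounded bid in $[t^k,t^{k-1})$, where $t^0=1$, receives the slope of the $k$th piece as its *score*. Lower bids receive the score $-1$. The positive scores are the flattened virtual utilities of [8].

A *score auction* gives each bidder a nondecreasing score function, serves the feasible set of largest total score, and charges threshold bids. We break ties by subtracting $2^{-i}\eta$ from the score of bidder $i$, for a sufficiently small $\eta>0$. For a single item, score auctions are order-based.

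Suppose that a bidder has the scores of his sketch and draws his value from its model distribution. Then his expected payment equals the expectation of his score times the indicator that he wins. Indeed, given the threshold $t^k$, both are equal to $t^k\hat s(t^k)$.

The next lemma is a robustness statement of a familiar kind; see, e.g., [1].

**Lemma 4.** *Suppose that some bidders in a score auction have the scores of their sketches. Replacing their true distributions with the model distributions changes the expected revenue by at most $2n^2\epsilon$.*

*Proof.* Fix all bids except that of one such bidder $j$, and let $x$ be his score. The score that another bidder needs in order to win has the form
$$\max(z_1,z_2+x)-\max(z_3,z_4+x),$$
where $z_4$ may be $-\infty$. This is a monotone function of $x$. Hence that bidder's threshold bid is monotone in $v_j$, and his payment has total variation at most 2. The payment of $j$ has total variation at most 1.

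The revenue is thus a step function of $v_j$ with variation at most $2n$, and its jumps are at prices of the sketch. Replacing the distribution of $j$ changes its expectation by at most $2n\epsilon$. □

In particular, the score auction built from sketches of all bidders has revenue $\approx V(g_1,\dots,g_n)$.

## 4 Ladder auctions

In this section we fix a bidder $i$ and sketches of the other bidders, and we show how to search for good prices for $i$. We write $s$ for $s_i$.

The scores of the other bidders determine the cost $\Lambda\in[0,n)$. Partition $[0,n]$ into consecutive intervals, called *levels* and numbered $1,\dots,B$, whose common endpoints are not possible values of $\Lambda$. We require each level $b$ to have positive probability $\mu_b$ under the model distributions. Let $\lambda_b$ be the conditional mean of $\Lambda$ in level $b$, and write $\mu(J)=\sum_{b\in J}\mu_b$.

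**Definition 2.** *A* ladder *is a sequence $a_1\le\dots\le a_B$ of prices in $P_i$. It defines a score auction in which the other bidders keep the scores of their sketches. The score of bidder $i$ is the right endpoint of the last level $b$ such that his rounded bid is at least $a_b$, or $-1$ if there is no such level.*

Thus bidder $i$ faces the price $a_b$ when $\Lambda$ is in level $b$. Put
$$u_b(t)=(t-\lambda_b)s(t),\qquad f(a)=V_{-i}+\sum_b\mu_bu_b(a_b).$$

**Lemma 5.** *The revenue $R(a)$ is a sum of terms, each depending on a single $a_b$. Moreover, $R(a)\approx f(a)$.*

*Proof.* Let $z_b$ be the expected payment of the other bidders when $i$ has the score of level $b$, with $z_0$ corresponding to the score $-1$. Let $\mu'_b$ be the true probability of level $b$. Then
$$R(a)=z_0+\sum_b(\mu'_ba_b+z_b-z_{b-1})\,s(a_b).$$
If the other bidders follow their model distributions, then $\mu_b'=\mu_b$, and their expected payment is their expected winning score. In that case $z_0=V_{-i}$ and $z_b-z_{b-1}=-\mu_b\lambda_b$. Now apply Lemma 4. □

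Since $s$ is nonincreasing,
$$u_c(t)-u_c(t')\ge u_b(t)-u_b(t')\qquad\text{whenever }c\ge b\text{ and }t\ge t'.\tag{3}$$
Given a sketch $(S,\hat s)$ of bidder $i$, let $a_b$ be the largest maximizer of $(t-\lambda_b)\hat s(t)$ over $S$. By (3) applied to $\hat s$, this is a ladder. We say that it is *fitted* to the sketch. It satisfies $u_b(a_b)\approx g_i^*(\lambda_b)$ and $u_b(a_b)\succeq u_b(t)$ for all $t\in S$.

For the rest of this section, $a$ is a fitted ladder and $\gamma_b(t)=u_b(t)-u_b(a_b)$.

**Local changes** For a price $t$, let $p(t)$ be the first level $c$ with $a_c\ge t$, or $B+1$ if there is none. Pad the levels with positions of mass zero, so that their number is a power of two exceeding $B$.

A *raising task* $\alpha$ consists of a dyadic interval of positions, with left half $I^-$ and right half $I^+$, and a weight $m_\alpha$. The weight is a power of two with $\epsilon/(2B)\le m_\alpha\le\mu(I^-)$. For $b\in I^-$, put $x_b=\mu(I^-\cap[b,\infty))$. Let $b_0$ be the last $b\in I^-$ with $x_b\ge m_\alpha$.

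- The *arms* of the task are the prices $t\in P_i$ with $p(t)\in I^+$.
- The *support* of an arm $t$ is $J=[b_0,p(t))$. Applying the arm sets $a_c=t$ for all $c\in J$.
- The *gain* of the arm is $G_\alpha(t)=\sum_{c\in J}\mu_c\gamma_c(t)$.
- A level $b\in I^-$ is *attached* to the task if $m_\alpha\le x_b<2m_\alpha$.

*Lowering tasks* are defined by reversing the order of both the levels and the prices. This reversal preserves (3).

An *experiment* is the set of all tasks with the same direction, interval length and weight. There are $L=O(\log^2(B/\epsilon))$ experiments. Each has at most $B$ tasks, and these have disjoint intervals and disjoint sets of arms. Applying at most one arm from each of them gives a ladder. Indeed, a raising arm keeps its own interval monotone, lowers no price, and leaves the last position of its interval unchanged.

Call a level *heavy* if $\mu_b\ge\epsilon/B$. The remaining levels have total mass at most $\epsilon$.

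**Lemma 6.** *The levels attached to a task $\alpha$ have total mass at most $2m_\alpha$. For every heavy level $b$ and every price $t\ne a_b$, there is a task $\alpha$ to which $b$ is attached and which has $t$ as an arm. The support $J$ of this arm satisfies $\mu(J)\ge m_\alpha$, and $\gamma_c(t)\succeq\gamma_b(t)$ for all $c\in J$.*

*Proof.* The first claim follows by considering the first attached level. For the second, assume by symmetry that $t>a_b$, so that $p(t)>b$. Take the smallest dyadic interval containing $b$ and $p(t)$, and the weight with $m_\alpha\le x_b<2m_\alpha$. Then $b\le b_0$ and $\mu(J)\ge x_{b_0}\ge m_\alpha$. For $c\in J$ we have $c\ge b$, $t>a_c$ and $a_c\in S$. Hence (3) gives
$$\gamma_c(t)\ge u_b(t)-u_b(a_c)\succeq\gamma_b(t).\qquad\square$$

Set $N=48n^2$ and $\beta_k=Cn\sqrt{\log(nT)/k}$, where $C$ is a large constant. The procedure in Figure 1 tests all tasks of an experiment simultaneously.

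> `Sweep`$(a,\tau)$: For each experiment, make all its arms active and repeat steps 1–3 for $\tau$ rounds.
>
> 1. Every task $\alpha$ that has an active arm takes its next active arm $t_\alpha$ in cyclic order, and draws an independent uniform sign $\sigma_\alpha$.
> 2. Run the ladder obtained from $a$ by applying the arms with $\sigma_\alpha=+1$. Let $Y$ be the report.
> 3. Record $2\sigma_\alpha Y$ as a sample for the arm $t_\alpha$ of $\alpha$. If this arm now has $k$ samples with average below $-(N+1)\beta_k$, deactivate it.
>
> The *estimate* of an arm is the average of its samples, or $0$ if it has none.

**Fig. 1.** The procedure `Sweep`$(a,\tau)$

**Proposition 1.** *The regret of* `Sweep`$(a,\tau)$ *is $\tilde O(\tau\ell(a)+\sqrt{BK\tau})$. There are numbers $\varphi_\alpha\ge0$ with $\sum_\alpha\varphi_\alpha=\tilde O(\sqrt{BK/\tau}+\epsilon)$ that have the following property. If $t,t'$ are arms of $\alpha$ and the estimate of $t'$ is at least that of $t$, then*
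$$G_\alpha(t')\ge G_\alpha(t)-4|G_\alpha(t)|/N-\varphi_\alpha .\tag{4}$$

*Proof.* Fix an experiment. By Lemma 5, applying an arm changes the true revenue by an amount $G^\circ_\alpha(t)$ that does not depend on the other tasks. Each sample has conditional mean $G^\circ_\alpha(t)$ and absolute value at most $2n$. By Azuma's inequality, we may assume that every average of $k$ samples has error at most $\beta_k$.

An arm that is still active after $k$ samples has $G^\circ_\alpha(t)\ge-(N+2)\beta_k$. An arm sampled $k$ times in total therefore adds $\tilde O(\sqrt k)$ to the regret. There are at most $K$ arms and at most $B\tau$ samples, so the regret bound follows from the Cauchy–Schwarz inequality.

An arm deactivated after $k$ samples has $G^\circ_\alpha(t)\le-N\beta_k$, so its error is at most $|G^\circ_\alpha(t)|/N$. If $\alpha$ has $K_\alpha$ arms, then any other arm has at least $\lfloor\tau/K_\alpha\rfloor$ samples, and its error is $\tilde O(\sqrt{K_\alpha/\tau})$. Note that $\sum_\alpha\sqrt{K_\alpha}\le\sqrt{BK}$.

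Next, let $e_\alpha=\max_t|G^\circ_\alpha(t)-G_\alpha(t)|$. In each task, apply the arm with the largest positive value of $G^\circ_\alpha-G_\alpha$, if there is one. Lemma 5, used for this ladder and for $a$, shows that these values sum to $\tilde O(\epsilon)$. Negative values are treated in the same way. Hence $\sum_\alpha e_\alpha=\tilde O(\epsilon)$.

So every estimate is within $|G_\alpha(t)|/N+\varphi_\alpha/4$ of $G_\alpha(t)$, where $\varphi_\alpha=8e_\alpha+\tilde O(\sqrt{K_\alpha/\tau})$. Suppose that $x=G_\alpha(t)-G_\alpha(t')$ is positive. Then $x\le(2|G_\alpha(t)|+x)/N+\varphi_\alpha/2$, which implies (4). □

## 5 Learning algorithms

Both algorithms use epochs with $\tau=1,2,4,\dots$, each lasting at least $\tau$ rounds. For each algorithm we define a potential $\Psi\ge0$, initially $\tilde O(1)$, and verify two properties:

(i) an epoch has regret $\tilde O\big(\tau(\Psi+\epsilon)+\sqrt{BK\tau}+B\epsilon^{-2}\big)$;

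(ii) after the epoch, the potential is at most $\Psi/2+\tilde O\big(\sqrt{BK/\tau}+\epsilon\big)$.

Since $1/2<1/\sqrt2$, induction gives $\Psi=\tilde O(\sqrt{BK/\tau}+\epsilon)$ at the start of each epoch. The total regret of the epochs is then
$$\tilde O\big(\epsilon T+\sqrt{BKT}+B\epsilon^{-2}\big).\tag{5}$$

### 5.1 Arbitrary truthful auctions

**Theorem 1.** *For every downward-closed $\mathcal F$, there is an algorithm with regret $\tilde O(T^{7/10})$ for all independent value distributions on $[0,1]$ and all report rules. For a single item, it uses $\mathrm{poly}(n,T)$ arithmetic operations.*

*Proof.* Set $\epsilon=T^{-3/10}$; we may assume that $T$ is large. By Lemma 3 with $j=1$, we obtain sketches with $S=P_i$ for all bidders $i\ge2$. Since $\mathrm{OPT}\le7nr_1$, this has regret $\tilde O(\epsilon^{-2})$. By (2), these sketches satisfy $g_i^*\succeq\pi_i$.

*Case 1: $\hat r_2\ge\epsilon^{1/3}$.* By Lemma 3 with $j=2$, we obtain such a sketch for bidder 1 in $\tilde O(\epsilon^{-7/3})$ rounds. We then run the score auction of the sketches, which has loss $\tilde O(\epsilon)$ by Lemmas 1 and 4. The regret is $\tilde O(\epsilon^{-7/3}+\epsilon T)=\tilde O(T^{7/10})$.

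*Case 2: $\hat r_2<\epsilon^{1/3}$.* We use ladders for bidder 1, and first show that few levels suffice. Put $\delta=\epsilon^{1/3}$. Under the model distributions,
$$\mathbf E\Lambda\le\sum_{j\ge2}g_j^*(0)=O(n\delta).$$
Greedily divide the values of $\Lambda$ into $O(1/\delta)$ consecutive groups, each of which is a single value or contributes at most $\delta\,\mathbf E\Lambda$ to $\mathbf E\Lambda$. Cut the groups further at the points $\epsilon(1+\delta)^k$, $k\ge0$. This gives $B=\tilde O(\epsilon^{-1/3})$ levels.

Let $w_b$ be the diameter of the set of values in level $b$. Either $w_b\le\epsilon$, or $w_b$ is at most $\delta$ times the smallest value in the level, in which case $\mu_bw_b\le\delta^2\,\mathbf E\Lambda$. So $\mu_bw_b=O(n\epsilon)$ for all $b$.

The function $\pi_1$ is convex, with slopes in $[-1,0]$. Replacing $\Lambda$ by $\lambda_b$ on level $b$ lowers $\mathbf E\pi_1(\Lambda)$ by at most $\mu_bw_b$ times the increase of the slope over that level. These increases sum to at most 1. By Lemma 1, (1), (2) and Lemma 5,
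$$\mathrm{OPT}\preceq V_{-1}+\sum_b\mu_b\pi_1(\lambda_b)\preceq R(a)+\Psi,\qquad\text{where }\Psi=\sum_b\mu_b\max_{t\in P_1}\gamma_b(t).$$

We start with the ladder fitted to the sketch $S=\{1\}$. A *step* runs `Sweep`$(a,\tau)$ and selects the arm with the largest estimate in every task. It then measures the selected prices and the prices of $a$, and fits a new ladder to the resulting sketch. A step makes $\tilde O(B)$ measurements.

Let $G^+_\alpha=\max(0,\max_tG_\alpha(t))$. By Lemma 6, every heavy level $b$ with $\max_t\gamma_b(t)>0$ is attached to a task $\alpha$ with $\max_t\gamma_b(t)\preceq G^+_\alpha/m_\alpha$. Summing over the levels gives $\Psi\preceq2\sum_\alpha G_\alpha^+$. Hence in some experiment the sum of the $G_\alpha^+$ is $\succeq\Psi/(2L)$.

Apply those selected arms of this experiment that have positive gain. By (4), this increases $f$ by at least $\sum_\alpha(G^+_\alpha/2-\varphi_\alpha)$, where the sum is over the experiment. The resulting ladder uses only prices of the new sketch, so the new fitted ladder is at least as good, up to $\tilde O(\epsilon)$. Since $f(a)+\Psi$ does not depend on $a$, the new potential is at most
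$$\Big(1-\frac1{4L}\Big)\Psi+\tilde O\big(\sqrt{BK/\tau}+\epsilon\big).$$

An epoch consists of $4L$ steps, so (ii) holds. Property (i) follows from Proposition 1 and Lemma 2. With $B=\tilde O(\epsilon^{-1/3})$, each term of (5) is $\tilde O(T^{7/10})$.

For a single item, $\Lambda$ is the positive part of a maximum of independent scores. Its distribution, and everything else used above, can be computed in polynomial time. □

### 5.2 Order-based auctions

Without Lemma 3, all bidders must be learned together. Improving the revenue one bidder at a time is then not enough, because a new price for one bidder may be useful only together with a new price for another. We therefore use a potential that exaggerates the value of all undiscovered prices.

**Theorem 2.** *For a single item, there is an algorithm that runs only order-based auctions and has regret $\tilde O(T^{5/7})$ for all independent value distributions on $[0,1]$ and all report rules. It uses $\mathrm{poly}(n,T)$ arithmetic operations.*

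Set $\epsilon=T^{-2/7}$. The algorithm keeps a sketch with $O(\epsilon^{-1/2})$ prices for each bidder, starting from $S=\{1\}$. In an epoch it treats each bidder $i$ in turn, always using the sketches from the start of the epoch. We drop the index $i$ where possible.

Every value of $\Lambda$ with positive model probability gets its own level, so there are at most $B=O(n\epsilon^{-1/2})$ levels. By (1) and Lemma 5, the fitted ladder satisfies $R(a)\approx V(g)$. The treatment of a bidder has three steps.

*Step 1: divide the prices into cells.* Let $d(q)$ be the distance from $q$ to the set $Z=\{0,1\}\cup\hat s(S)$. The curve $g$ is linear on $[q-d(q),q+d(q)]$. The *targets* are the points of $Z$ and the points $z\pm\epsilon(1+1/N)^k$ in $[0,1]$, for $z\in Z$ and $k\ge0$. There are $\tilde O(\epsilon^{-1/2})$ targets. An open subinterval of $[0,1]$ that has endpoint $q$ and contains no target has length at most $d(q)/N+\epsilon$.

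For each target $y$, use binary search to cut the list $P_i$ so that the price just below the cut was measured to be at least $y$, and the price just above it less than $y$. (At an end of the list, one condition is vacuous.) Also cut on both sides of every price of $S$. We call the resulting intervals of prices *cells*.

If $t<t'$ and a target lies in $(s(t')+\epsilon,s(t)-\epsilon)$, then its cut separates $t$ from $t'$. Hence any two prices $t,t'$ in one cell satisfy
$$|s(t)-s(t')|\le d(s(t))/N+4\epsilon .\tag{6}$$
All prices of a cell are arms of the same tasks, with the same supports.

*Step 2: search.* Run `Sweep`$(a,\tau)$. For every task and every cell of its arms, select the arm with the largest estimate. This selects $\tilde O(\epsilon^{-1/2})$ prices.

*Step 3: update.* Measure $S$ and the selected prices, and form their curve. Greedily group its pieces of positive slope into $O(\epsilon^{-1/2})$ runs, each of which is a single piece or has both length and slope variation at most $\sqrt\epsilon$. Keep only the price $1$ and the prices at the ends of the runs. This lowers the curve by at most $\epsilon$.

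Let $\tilde g$ be the curve of the new sketch. Since curves of sketches are 1-Lipschitz,
$$\tilde g\succeq g\ \text{ everywhere},\qquad \tilde g(s(t'))\succeq t's(t')\ \text{ for every selected }t'.\tag{7}$$

To define the potential, let $H(t)=ts(t)-g(s(t))$ be the height of the price $t$ above the current curve. Let $h(q)$ be the largest value of $H(t)^+$ over the prices $t\in P_i$ with $s(t)=q$, and $0$ if there are none. Define $\tilde h$ in the same way from $\tilde g$. For the tuples of these functions over all bidders, set
$$\Psi=V(g+4nh)-V(g).$$
Finally, put $D(q,\lambda)=g^*(\lambda)-g(q)+\lambda q\ge0$. Since $u_b(a_b)\approx g^*(\lambda_b)$, we have
$$\gamma_b(t)\approx H(t)-D(s(t),\lambda_b).\tag{8}$$

**Lemma 7.** *For each bidder there are numbers $\xi_b\ge0$ with $\sum_b\mu_b\xi_b=\tilde O(\sqrt{BK/\tau}+\epsilon)$ such that, for all $q$ and $b$,*
$$\tilde h(q)\le\frac6N\big(h(q)+D(q,\lambda_b)\big)+\xi_b .$$

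*Proof.* For levels that are not heavy we take $\xi_b=1$. So let $b$ be heavy, and write $h=h(q)$ and $D=D(q,\lambda_b)$. By (7), $\tilde h\preceq h$. Also, $H(t)\preceq0$ for $t\in S$. We may therefore assume that $h=H(t)>0$ for a price $t\notin S$ with $s(t)=q$.

Take $\alpha$ and $J$ from Lemma 6. Let $t'$ be the price selected by $\alpha$ in the cell of $t$, and let $q'=s(t')$. Let $\bar D(x)$ be the $\mu$-weighted average of $D(x,\lambda_c)$ over $c\in J$. By Lemma 6 and (8), $\bar D(q)\preceq D$. Dividing (4) by $\mu(J)$ and using (8), we obtain
$$H(t')-\bar D(q')\succeq h-\bar D(q)-\frac4N(h+D)-\frac{\varphi_\alpha}{m_\alpha}.$$

The function $\bar D$ is nonnegative and 1-Lipschitz, and it is linear on $[q-d(q),q+d(q)]$. On this interval, moving a distance $d(q)/N$ from $q$ changes it by at most $\bar D(q)/N$. By (6), $\bar D(q')\succeq\bar D(q)-D/N$. Thus
$$H(t')\succeq h-\frac5N(h+D)-\frac{\varphi_\alpha}{m_\alpha}.$$

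On the same interval, $\tilde g-g$ is concave. It is 1-Lipschitz everywhere, and by (7) it is $\succeq0$ everywhere and $\succeq H(t')$ at $q'$. By (6), there is a point $q''$ with $|q''-q'|\le4\epsilon$ and $|q''-q|\le d(q)/N$. The point $q$ is a convex combination of $q''$ and an endpoint of the interval, with weight at least $1-1/N$ on $q''$. Therefore
$$\tilde g(q)-g(q)\succeq(1-1/N)\,H(t')^+ .$$
It follows that $\tilde h(q)\preceq6(h+D)/N+\varphi_\alpha/m_\alpha$.

We may thus take $\xi_b$ to be $\tilde O(\epsilon)$ plus the sum of $\varphi_\alpha/m_\alpha$ over the tasks to which $b$ is attached. By Lemma 6, $\sum_b\mu_b\xi_b\preceq2\sum_\alpha\varphi_\alpha$. □

*Proof of Theorem 2.* By Lemma 1, $0\le\Psi\le4n^2$. By (2), $(g_i+h_i)^*\succeq\pi_i$, so
$$\mathrm{OPT}\preceq V(g+h)\le V(g)+\Psi .$$
Hence every fitted ladder has loss $\preceq\Psi$. An epoch makes $\tilde O(\epsilon^{-1/2})$ measurements, so (i) follows from Proposition 1 and Lemma 2.

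To prove (ii), we first note that
$$(\tilde g_i+4n\tilde h_i)^*\preceq(g_i+h_i+4n\tilde h_i)^* .$$
Indeed, at a point with $\tilde h_i(q)>0$ we have $\tilde g_i(q)\le g_i(q)+h_i(q)$. The other points contribute at most $\tilde g_i^*(\lambda)\preceq\max_{t\in P_i}(t-\lambda)s_i(t)\le(g_i+h_i)^*(\lambda)$.

Also, $V(\tilde g)\succeq V(g)$ by (7). By convexity and (1), the new potential $\tilde\Psi$ satisfies
$$\begin{aligned}\tilde\Psi&\preceq V(g+h+4n\tilde h)-V(g)\\&\le\frac1n\sum_i\Big[V\big(g_i+nh_i+4n^2\tilde h_i,\;g_{-i}\big)-V(g)\Big]\\&=\frac1n\sum_i\sum_b\mu_b\sup_q\Big(nh_i(q)+4n^2\tilde h_i(q)-D_i(q,\lambda_b)\Big),\end{aligned}$$
where the inner sum is over the levels of bidder $i$.

By Lemma 7 and the choice $N=48n^2$, the expression under the supremum is at most
$$\tfrac12\big(4nh_i(q)-D_i(q,\lambda_b)\big)+4n^2\xi_b .$$
Using (1) again, we have
$$\sum_b\mu_b\sup_q\big(4nh_i(q)-D_i(q,\lambda_b)\big)=V(g_i+4nh_i,\;g_{-i})-V(g)\le\Psi .$$
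This proves (ii). With $B=O(n\epsilon^{-1/2})$, each term of (5) is $\tilde O(T^{5/7})$. All the auctions used are order-based, and all the steps take polynomial time. □

## 6 Lower bounds

**Theorem 3.** *Consider a single item, $n\ge2$ bidders and coin reports. Every algorithm has regret $\Omega(T^{7/10})$ on some independent value distributions on $[0,1]$. Every algorithm that runs only order-based auctions has regret $\Omega(T^{5/7})$ on some such distributions.*

We use one construction for both claims. Let $B$ be a large even integer, and set
$$(\rho,K)=\Big(\frac1{8B},\,B^3\Big)\ \text{ for the first claim},\qquad(\rho,K)=\Big(\frac18,\,B^2\Big)\ \text{ for the second}.$$
In both cases put $\Delta=\rho/B^2=1/(8K)$.

**The distributions** Bidders $3,\dots,n$ have value 0. Bidder 2 is uniform on $[0,\rho]$, with virtual value $c=2v_2-\rho$. The cost of serving bidder 1 is $\Lambda=c^+=\rho Z$, where $Z$ has an atom of mass $1/2$ at 0 and density $1/2$ on $(0,1]$.

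Divide $(1/2,1)$ into $K/2$ open intervals $I_k$ of length $1/K$, and group them into $B$ consecutive *blocks* of equal size. Let $\psi_k$ be the symmetric tent function of height 1 on $I_k$. A *configuration* $\omega$ is a set of indices $k$ with at most one in each block. Define the increasing function
$$w(y)=\frac{1/2+\rho(1-y^2)/4}{1-y/2},\qquad y\in[0,1].$$
It satisfies $w(0)>1/2$ and $w(1)=1$. Under $\omega$, the value of bidder 1 lies in $[w(0),1]$, and its tail function is
$$s_\omega(w(y))=1-y/2+\Delta\sum_{k\in\omega}\psi_k(y).$$
In the coordinate $y$, this distribution has an atom at 1 and a density between $1/4$ and $3/4$ on $(0,1)$.

Write $\pi_\omega$ for the corresponding function $\pi_1$. A direct calculation shows that, for $y,z\in[0,1]$,
$$(w(y)-\rho z)(1-y/2)=\pi_\emptyset(\rho z)-\frac\rho4(y-z)^2,\qquad\pi_\emptyset(\rho z)=\frac12+\frac\rho4-\rho z+\frac{\rho z^2}4 .\tag{9}$$
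By (1), $\mathrm{OPT}=\mathbf E\Lambda+\mathbf E\pi_\omega(\Lambda)$. This number lies in $[1/2,3/4]$.

**Describing an auction** Fix an auction $A$. Given $v_2$, the function $Q_1(\cdot,v_2)$ is the distribution function of a random price $\theta\in[0,1]\cup\{\infty\}$, except at countably many bids below 1. These bids have probability zero. The expected payment of bidder 1 is $\mathbf E\,\theta s_\omega(\theta)$, where terms with $\theta=\infty$ count as zero.

Given $v_1=v$, the expected payment of bidder 2 is $M(v)=\mathbf E\,c\,Q_2(v,v_2)\in[0,\rho]$. Define the *waste*
$$W(v)=\mathbf E\,\Lambda(1-Q_1(v,v_2))-M(v).$$
Since $Q_2\le1-Q_1$, we have $W(v)\in[0,\rho]$. The revenue is
$$R_\omega(A)=\mathbf E\Lambda+\mathbf E\,(\theta-\Lambda)s_\omega(\theta)-\mathbf E_\omega W(v_1).\tag{10}$$

Let $X=w^{-1}(\theta)$, with $X=0$ if $\theta<w(0)$ and $X=1$ if $\theta=\infty$. Put
$$\nu_k=\Pr[X\in I_k],\qquad\Gamma=\mathbf E(X-Z)^2,\qquad\overline W=\int_0^1W(w(y))\,dy,\qquad\kappa=16/B .$$
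None of these depends on $\omega$.

**Lemma 8.** *Every auction satisfies $\sum_k\nu_k^2\le16/B+2B\Gamma$ and*
$$\ell_\omega(A)\ge\frac{\Delta|\omega|}{16B}-\Delta\sum_{k\in\omega}\min(\nu_k,\kappa)+\frac{\rho\Gamma+\overline W}8 .\tag{11}$$

*Proof.* Suppose that $\nu_k>\kappa$, and note that $\kappa\ge2/K$. The probability that $Z$ is at distance less than $\nu_k/2$ from the center of $I_k$ is at most $\nu_k/2$. So with probability at least $\nu_k/2$ we have both $X\in I_k$ and $|X-Z|\ge\nu_k/4$. Hence
$$\sum_{k:\,\nu_k>\kappa}\nu_k^3\le32\Gamma .$$
This gives the first claim. It also gives $\Delta\sum_{k:\nu_k>\kappa}\nu_k\le\rho\Gamma/8$.

Suppose that $Z$ lies in the block of some $k\in\omega$. Using (9) for the price at the center of $I_k$, we get
$$\pi_\omega(\Lambda)\ge\pi_\emptyset(\Lambda)-\frac{\rho}{16B^2}+\frac{3\Delta}8\ge\pi_\emptyset(\Lambda)+\frac\Delta4 .$$
Each block has probability $1/(4B)$, and $\pi_\omega\ge\pi_\emptyset$ everywhere. On the other hand, (9) gives
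$$(\theta-\Lambda)s_\omega(\theta)\le\pi_\emptyset(\Lambda)-\frac\rho4(X-Z)^2+\Delta\sum_{k\in\omega}\psi_k(X),$$
and this also holds for $\theta<w(0)$ and $\theta=\infty$. By (10),
$$\ell_\omega(A)\ge\frac{\Delta|\omega|}{16B}-\Delta\sum_{k\in\omega}\nu_k+\frac{\rho\Gamma+\overline W}4 .$$
The terms with $\nu_k>\kappa$ cost at most $\rho\Gamma/8$, which proves (11). □

The next lemma shows that an informative auction must have a large loss. Let $\mathrm{kl}$ denote the relative entropy between two coins.

**Lemma 9.** *Let $A$ be an arbitrary auction in the first case, and an order-based auction in the second. Then, summing over all $k$ in blocks that are empty in $\omega$,*
$$\sum_k\mathrm{kl}\big(R_\omega(A),R_{\omega+k}(A)\big)=O\Big(\frac\Delta B\big(\Delta+\ell_\omega(A)\big)\Big).$$

*Proof.* Write $R=R_\omega(A)$ and $\delta_k=R_{\omega+k}(A)-R$. Adding $k$ changes the density only on $I_k$, from $1/2$ to $1/2\pm1/4$. Payments are nonnegative, so $R/2\le R+\delta_k\le3R/2$. In particular, we may assume $R>0$. Also $R+\delta_k\le3/4$. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the $k$th term is at most $8\delta_k^2/R$.

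Consider the first case, in which $\rho K=1/(64B\Delta)$. Let $W_k$ and $M_k$ be the averages of $W(w(y))$ and $M(w(y))$ over $I_k$.

Suppose that $R\ge1/4$. By (10), $|\delta_k|\le\Delta(\nu_k+2W_k)$. Using Lemma 8 and $\sum_kW_k^2\le\rho K\overline W$, we get
$$\sum_k\delta_k^2\le2\Delta^2\big(16/B+2B\Gamma+4\rho K\overline W\big).$$
Now $B\Gamma=\rho\Gamma/(B\Delta)$, and (11) implies $\rho\Gamma+\overline W\le8(\Delta+\ell_\omega(A))$. The claim follows.

Suppose instead that $R<1/4$, so that $\ell_\omega(A)\ge1/4$. Considering the two payments directly, we have
$$|\delta_k|\le\Delta(\nu_k+2M_k),\qquad R\ge\frac14\sum_k\Big(\nu_k+\frac{M_k}K\Big).$$
Since $\nu_k\le1$ and $M_k\le\rho$, we obtain $\sum_k\delta_k^2/R=O(\Delta^2(1+\rho K))=O(\Delta/B)$, as required.

In the second case, let $\chi(v_2)$ indicate that bidder 2 outranks the cutoff and bidders $3,\dots,n$. Then $Q_2=\chi(v_2)(1-Q_1)$, so
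$$\delta_k=\Delta\,\mathbf E\,(\theta-c\chi)\psi_k(X),\qquad|\delta_k|\le2\Delta\nu_k .$$
Up to a constant factor, both estimates above therefore hold without the terms in $W_k$ and $M_k$. These were the only terms for which we used the value of $\rho K$. □

*Proof of Theorem 3.* Choose $\omega$ at random. Independently for each block, leave it empty with probability $1/2$, and otherwise pick a uniform index in it. Then $\Pr[k\in\omega]=B/K$ and $\mathbf E|\omega|=B/2$. We show that the average regret is at least $\Delta T/64$, so we may assume that it is at most $\Delta T$.

Let $\mathrm{KL}_k$ be the relative entropy from the transcript when the block of $k$ is empty to the transcript when it contains $k$, averaged over the other blocks. Each block is empty with probability $1/2$. The chain rule and Lemma 9 therefore give $\sum_k\mathrm{KL}_k=O(\Delta^2T/B)$. The average of $\mathrm{KL}_k$ over the $K/2$ indices is thus $O(T/(BK^3))$.

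Let $\Phi_k\in[0,\kappa]$ be the average of $\min(\nu_k,\kappa)$ over the $T$ auctions played. Note that $\sum_k\Phi_k\le1$. By Pinsker's and Jensen's inequalities,
$$\begin{aligned}\mathbf E\sum_{k\in\omega}\Phi_k&\le\frac BK\sum_k\Big(\mathbf E[\Phi_k\mid\text{the block of }k\text{ is empty}]+\kappa\sqrt{\mathrm{KL}_k/2}\Big)\\&\le\frac{2B}K+O\Big(\sqrt{T/(BK^3)}\Big).\end{aligned}$$
Let $B$ be the smallest even integer with $BK^3\ge CT$, where $C$ is a large constant. Then the right-hand side is at most $1/64$. Summing (11) over the rounds shows that the average regret is at least $\Delta T(1/32-1/64)=T/(512K)$.

In the first case $BK^3=B^{10}$, so $K=\Theta(T^{3/10})$. In the second case $BK^3=B^7$, so $K=\Theta(T^{2/7})$. □

*Remark 1.* The lower bounds hold even if the seller knows the support of bidder 1 and the distributions of all other bidders.

## 7 Conclusions

We have determined, up to logarithmic factors, how the regret of learning an optimal single-item auction from noisy revenue reports grows with $T$. A second bidder raises the exponent from $2/3$ to $7/10$, and further bidders do not raise it again. Order-based auctions suffice for learning arbitrary independent distributions on $[0,1]$, including continuous ones, but restricting the experiments to them raises the exponent to $5/7$.

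We have not optimized the dependence on $n$. Our lower bounds use coin reports, and do not apply to a seller who sees exact payments. They also use irregular distributions. For one regular bidder the regret is of order $\sqrt T$, up to logarithmic factors [20], and it would be interesting to find the exponent for two.
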